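# Exact Breakaway Structure of Delay-Optimal Static Assignment in a Dual-Mode Offloading System

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the offloading system of Jeff and Modiano, in which jobs visit a local server and then a faster cloud server. Each job is assigned at random to one of two service modes, and each server is statically partitioned between the modes. We assume that both modes use the cloud, and that the cloud-heavy mode gives the local server less than its proportional share of the work. We determine the structure of the delay-optimal assignment at every stabilizable load. The cloud-heavy mode alone is optimal exactly up to a single threshold, and the loads that require both modes form one interval, possibly empty, identified by a closed-form test. Exactly five sequences of operating phases occur as the load grows. In one of them, exclusive use of the local-heavy mode is optimal, ceases to be optimal, and becomes optimal again. The optimal assignment is unique at all but at most three loads, and it jumps at every change of phase. The single threshold extends to any finite number of modes that split the same total work between the two servers.

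## I. Introduction

Many computing tasks can be divided between a user device and the cloud in more than one way. A division that favors the faster cloud works well when the system is lightly loaded. As the cloud becomes congested, the operator must decide when to move work to the device, and whether to move all jobs or only some of them.

Jeff and Modiano [1] formulated this question for two sequential servers with a cloud-heavy mode (SM1) and a local-heavy mode (SM2). They found the stability region and the optimal partition of each server, which takes the form of Kleinrock's square-root rule [2]. Their main result is a *breakaway structure*: unless SM2 is redundant, exclusive use of SM1 is optimal below one explicit load and is not optimal above a second, at which SM1 becomes unstable. They also determined which modes are used near capacity, except in one boundary case. Queue-length-based policies for a related system are studied in [3], and joint partitioning and assignment in a single-stage system in [4]. If each mode uses only one server, the problem becomes the convex problem of routing to parallel queues, where the slower server is brought into use continuously [5].

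In general the problem is not convex, and the theorems of [1] leave the intermediate loads open. They do not locate the breakaway, show that it happens only once, or limit the number of later transitions. We settle these questions, for a faster cloud that is used by both modes and in the case where SM2 is not redundant.

We first prove that there is a single breakaway threshold (Theorem 1) and give a closed-form necessary and sufficient test for when one mode suffices (Theorem 2). Our main result, Theorem 3, shows that the loads requiring both modes form an interval and lists all possible sequences of phases. The order "SM1, then both, then SM2" can fail, because the system may leave SM2 and later return to it. We also show that every transition is a jump (Theorem 4), and we extend the threshold to more than two modes (Theorem 5).

Section II describes the model, and Section III develops the comparison tools. Section IV treats exclusive assignment, and Section V gives the full structure. Section VI evaluates examples, and Section VII concludes. The longer proofs are in the Appendix.

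## II. System Model

We use the canonical form of [1], with time scaled so that the local server has capacity $1$ and the cloud has capacity $K>1$. Jobs arrive as a Poisson process of rate $\lambda$. Mode $i$ performs a fraction $f_i$ of a job's work locally and the fraction $g_i=1-f_i$ in the cloud. Service times are independent and exponential, with full-capacity rates $\mu_{li}=1/f_i$ and $\mu_{ci}=K/g_i$. If $f_1=0$, SM1 skips the local server.

A job is assigned to SM1 with probability $p$ and to SM2 with probability $q=1-p$. Each server dedicates a fixed share of its capacity to each mode. We call $p$ *exclusive* if $p\in\{0,1\}$ and *mixed* otherwise.

Let $\theta=1/(K+1)$. If $f_1\ge\theta$, then $p=1$ is optimal at every stabilizable load [1, Thm. 4]. Throughout the paper we assume
$$K>1,\qquad 0\le f_1<f_2<1,\qquad f_1<\theta. \tag{1}$$
The stabilizable loads are then $\Lambda=(0,\lambda_{\max})$, where $\lambda_{\max}=\min\{K+1,\,K/g_2\}$ [1, Thm. 2]. SM1 alone is stable exactly when $\lambda<K/g_1$, and $K/g_1<\lambda_{\max}$.

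### A. Delay under Optimal Partitioning

Set
$$R=\sqrt K,\qquad \Delta=f_2-f_1,\qquad a=\sqrt{f_1f_2},\qquad b=\sqrt{g_1g_2}>0 .$$
When a fraction $\phi$ of all work is done locally, the spare capacities of the two servers are
$$u(\phi)=1-\lambda\phi,\qquad v(\phi)=K-\lambda(1-\phi).$$
Their sum is $S=K+1-\lambda$ for every $\phi$. We call $\phi$ *stable* if both are positive, and we define the *slack ratio*
$$s(\phi)=\frac{v(\phi)}{R\,u(\phi)},$$
which is strictly increasing over the stable fractions. We write $u_i,v_i,s_i$ for the values at $f_i$, and $u,v,s$ for the values at $f=pf_1+qf_2$.

By [1, Thm. 3], the mean delay of a stable assignment under optimal partitioning is
$$T(p;\lambda)=T_{\rm TM}(f)+2\sqrt{pq}\Big(\frac au+\frac bv\Big),\qquad T_{\rm TM}(\phi)=\frac{\phi}{u(\phi)}+\frac{1-\phi}{v(\phi)}. \tag{2}$$
We set $T=\infty$ for unstable assignments, and write $T_1=T(1;\lambda)$ and $T_2=T(0;\lambda)$. An assignment is *optimal* if it minimizes $T(\cdot;\lambda)$ over $[0,1]$.

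The function $T$ is continuous as a map into $(0,\infty]$. Hence the optimal delay is finite and continuous on $\Lambda$, and limits of optimal assignments are optimal.

### B. Known Bounds

Theorems 5 and 6 of [1] state that $p=1$ is optimal for
$$\lambda\le\lambda_{\rm low}:=\frac{K-R}{1-f_1(1+R)}$$
and is not optimal for $\lambda\ge K/g_1$. In our notation, $s_1$ decreases from $R$ to $0$ as $\lambda$ runs over $(0,K/g_1)$, and $\lambda_{\rm low}$ is the load at which $s_1=1$.

## III. Preliminary Analysis

### A. Comparison Identities

For stable fractions $\phi$ and $\phi'$, subtraction gives
$$T_{\rm TM}(\phi')-T_{\rm TM}(\phi)=\frac{K(\phi'-\phi)}{v(\phi)v(\phi')}\big(s(\phi)s(\phi')-1\big). \tag{3}$$
Define $\ell(s)=b+aRs$. If a mixed assignment $p$ and mode $i$ are both stable, then (2) and (3) give
$$\frac{v\,(T-T_i)}{\sqrt{pq}}=2\ell(s)-\frac{R\Delta\sqrt n}{u_i}\times\begin{cases}1/s_1-s,& i=1,\\ s-1/s_2,& i=2.\end{cases} \tag{4}$$
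Here $n$ is the odds of the other mode: $n=q/p$ for $i=1$, and $n=p/q$ for $i=2$.

### B. A Single-Crossing Property

**Lemma 1 (Single Crossing).** *Let $0\le\phi<\phi'<1$ and $\Pi=s(\phi)s(\phi')$. Suppose that at some load $\lambda_0>0$ both fractions are stable and $\Pi\le1$. Then $K\phi'<1-\phi$, both fractions are stable on $[\lambda_0,K/(1-\phi))$, and $\Pi$ is strictly decreasing on that interval.*

*Proof.* Both fractions are stable below $\lambda_1=\min\{1/\phi',K/(1-\phi)\}$. For any stable fraction,
$$\lambda\,\partial_\lambda\log s=\frac1u-\frac Kv,\qquad \frac Su=1+Rs,\qquad \frac Sv=1+\frac1{Rs}.$$
Therefore
$$\lambda S\,\partial_\lambda\log\Pi=-2(K-1)-R\big(s(\phi)+s(\phi')\big)\Big(\frac1\Pi-1\Big).$$
This is negative whenever $\Pi\le1$, so $\Pi$ is strictly decreasing on $[\lambda_0,\lambda_1)$.

If $K\phi'>1-\phi$, then only $u(\phi')$ vanishes at $\lambda_1$, so $\Pi\to\infty$. If $K\phi'=1-\phi$, then $v(\phi)=Ku(\phi')$, so $\Pi=v(\phi')/u(\phi)\to1$. Both limits contradict strict decrease from a value at most $1$. Hence $K\phi'<1-\phi$ and $\lambda_1=K/(1-\phi)$. ∎

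To compare the two exclusive assignments, define
$$\Omega=v_1v_2-Ku_1u_2=K(K-1)-2K(1-f_1-f_2)\lambda+(g_1g_2-Kf_1f_2)\lambda^2 .$$
If $Kf_2<g_1$, the *crossover load* is
$$\lambda_\times=\frac{K-1}{1-f_1-f_2+\sqrt{(g_1-Kf_2)(g_2-Kf_1)/K}}. \tag{5}$$
Otherwise we set $\lambda_\times=\infty$. If $f_2\le\theta$, then $Kf_2\le g_2<g_1$, so $\lambda_\times$ is finite.

**Proposition 1.** *We have $T_1\le T_2$ for $\lambda\le\lambda_\times$ and $T_2\le T_1$ for $\lambda\ge\lambda_\times$. If the better mode is stable, then $\Omega\ge0$ in the first case and $\Omega\le0$ in the second, and all these inequalities are strict unless $\lambda=\lambda_\times$. If $\lambda_\times$ is finite, then $\lambda_\times<K/g_1$.*

*Proof.* When both modes are stable, $T_2-T_1$ has the sign of $\Omega$ by (3). If only SM1 is stable, then $u_2\le0<v_2$, so $\Omega>0$. If only SM2 is stable, then $v_1\le0<u_1$, so $\Omega<0$.

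If $Kf_2\ge g_1$, then SM2 becomes unstable no later than SM1, and Lemma 1 gives $\Omega>0$ while both are stable.

If $Kf_2<g_1$, both modes are stable on $(0,K/g_1)$, and $\Omega$ is positive at the left endpoint and negative at the right. By Lemma 1 it has exactly one zero in between. This is its smallest positive root, which is (5). ∎

## IV. Optimality of Exclusive Assignment

### A. The Breakaway Threshold

**Theorem 1 (Single Threshold).** *Under (1), there is a load $\lambda_b\in[\lambda_{\rm low},K/g_1)$ such that $p=1$ is optimal if and only if $\lambda\le\lambda_b$. For $\lambda<\lambda_b$ it is the only optimal assignment.*

*Proof.* Fix $p<1$ and let $\Pi=ss_1$. When $p$ and SM1 are both stable, (2) and (3) give
$$\frac{vv_1}{K}(T-T_1)=-(f-f_1)(1-\Pi)+2\sqrt{pq}\Big(a\,u_1\Pi+\frac{b\,v_1}{K}\Big). \tag{6}$$
Suppose that $T\le T_1<\infty$ at some load $\lambda_0$. Then $\Pi\le1$ there. By Lemma 1, $p$ remains stable and $\Pi$ decreases strictly on $[\lambda_0,K/g_1)$. Since $u_1$ and $v_1$ are nonincreasing, the right side of (6) decreases strictly. Thus $T<T_1$ on $(\lambda_0,K/g_1)$.

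For $\lambda\le\lambda_{\rm low}$, every stable $p<1$ has $\Pi>s_1^2\ge1$, so $p=1$ is optimal. As $\lambda\uparrow K/g_1$, we have $T_1\to\infty$ while the optimal delay stays bounded. So there is a largest load $\lambda_b$ at which $p=1$ is optimal, and it lies in $[\lambda_{\rm low},K/g_1)$. If some $p<1$ had $T\le T_1$ at a smaller load, it would have $T<T_1$ at $\lambda_b$, a contradiction. ∎

### B. A Closed-Form Test

Let $i$ be the better mode, so that $i=1$ for $\lambda\le\lambda_\times$ and $i=2$ for $\lambda\ge\lambda_\times$. If mode $i$ is unstable, set $G(\lambda)=\infty$. Otherwise let $\sigma=s_i$ and
$$m=\begin{cases}(1/\sigma-\sigma)^+,&i=1,\\(\sigma-1/\sigma)^+,&i=2,\end{cases}\qquad
\kappa=\frac{\ell(\sigma)}{\ell(1/\sigma)}\cdot\frac{u_i|\Omega|}{v_i\lambda S\Delta},\qquad x_*=\frac{1+\sqrt{1+8\kappa}}2 .$$
Define the *mixing index*
$$G(\lambda)=\frac{R^3\Delta\,m^3}{2\lambda S\,\ell(\sigma)\,\ell(1/\sigma)}\cdot\frac{x_*}{(1+x_*)^3}. \tag{7}$$
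At $\lambda_\times$ we have $s_1s_2=1$ and $\kappa=0$, so both choices of $i$ give the same value.

**Theorem 2 (Optimality Test).** *Assume (1) and let $\lambda\in\Lambda$.*

- *If $G(\lambda)<1$, the better exclusive assignment is optimal and no mixed assignment is.*
- *If $G(\lambda)=1$, the better exclusive assignment and some mixed assignment are both optimal.*
- *If $G(\lambda)>1$, every optimal assignment is mixed.*

*Proof.* If mode $i$ is unstable, both modes are, and the claim is clear. Assume that it is stable, and let $j$ be the other mode.

A stable mixed assignment has $s>s_1$ if $i=1$, and $s<s_2$ if $i=2$. By (4), it can satisfy $T\le T_i$ only if $m>0$ and $s$ lies in the open interval $I$ between $\sigma$ and $1/\sigma$. This settles the case $m=0$, so let $m>0$.

We claim that each $s\in I$ comes from exactly one stable mixed assignment. The equation $v=Rsu$ reads $v_i+nv_j=Rs(u_i+nu_j)$, that is,
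$$n=\frac{Ru_i(s-\sigma)}{e(s)},\qquad e(s):=v_j-Rsu_j .$$
The affine function $e$ satisfies $e(\sigma)=\pm\lambda S\Delta/u_i$, with the plus sign for $i=1$, and $e(1/\sigma)=\Omega/v_i$. By Proposition 1, $e(s)$ has the sign of $s-\sigma$ throughout $I$. Thus $n\in(0,\infty)$. The resulting assignment is stable because $v=Rsu$ and $u+v=S>0$.

By (4), the sign of $T_i-T$ is the sign of $\Phi-1$, where
$$\Phi=\frac{nK\Delta^2(s-1/\sigma)^2}{4u_i^2\,\ell(s)^2}. \tag{8}$$
Write $s=(1/\sigma+z\sigma)/(1+z)$ with $z>0$, and put $x=z\,\ell(\sigma)/\ell(1/\sigma)$. Since $e$ and $\ell$ are affine,
$$n=\frac{Ru_i^2\,m\,\ell(\sigma)}{\lambda S\Delta\,\ell(1/\sigma)\,(x+\kappa)},\qquad \frac{|s-1/\sigma|}{\ell(s)}=\frac{mx}{\ell(\sigma)(1+x)}. \tag{9}$$
Hence
$$\Phi=\frac{R^3\Delta\,m^3}{4\lambda S\,\ell(\sigma)\ell(1/\sigma)}\cdot\frac{x^2}{(x+\kappa)(1+x)^2}.$$
The derivative of the last factor has the sign of $2\kappa+x-x^2$, so its unique maximizer is $x_*$. Using $x_*+\kappa=x_*(1+x_*)/2$, we obtain $\max_I\Phi=G$. ∎

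### C. Interpretation

Mixing lowers the first term of (2) by balancing the servers, and it adds the second term as the cost of partitioning them. The quantity $\sqrt G$ is the largest ratio of this saving to this cost. If $\lambda_\times$ is finite and $G(\lambda_\times)\le1$, then $\lambda_b=\lambda_\times$. Otherwise $\lambda_b$ is the only solution of $G(\lambda)=1$ below $\min\{\lambda_\times,K/g_1\}$.

## V. Optimal Assignment Strategy

### A. Phase Structure

Let $\mathcal M$ be the set of loads in $\Lambda$ at which neither exclusive assignment is optimal. It is open by continuity, and $\mathcal M=\{G>1\}$ by Theorem 2. A *phase* is a maximal nonempty open interval of loads on which SM1 alone is optimal, on which SM2 alone is optimal, or which lies in $\mathcal M$.

**Theorem 3 (Phase Structure).** *Under (1), $\mathcal M$ is an open interval, possibly empty. As $\lambda$ increases through $\Lambda$, the phases appear in the following order.*

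| Case | Condition | Phases |
|---|---|---|
| (a) | $f_2\ge\theta$, and either $\lambda_\times=\infty$ or $G(\lambda_\times)\ge1$ | SM1, mixed |
| (b) | $f_2\ge\theta$, $\lambda_\times<\infty$, and $G(\lambda_\times)<1$ | SM1, SM2, mixed |
| (c) | $f_2<\theta$ and $\sup G\le1$ | SM1, SM2 |
| (d) | $f_2<\theta$, $\sup G>1$, and $G(\lambda_\times)\ge1$ | SM1, mixed, SM2 |
| (e) | $f_2<\theta$, $\sup G>1$, and $G(\lambda_\times)<1$ | SM1, SM2, mixed, SM2 |

*A change from SM1 directly to SM2 takes place at $\lambda_\times$. Every other change takes place at a solution of $G(\lambda)=1$.*

Theorem 1 handles the loads below $\lambda_\times$. For the loads above it we need three lemmas, which are proved in the Appendix. In all three, $\lambda_\times$ is finite.

Write $y=s_2$ and $t=\lambda/u_2$. While SM2 is stable, $t$ increases with $\lambda$, and
$$\frac1{u_2}=1+f_2t,\qquad y=R+\frac{Kf_2-g_2}{R}\,t. \tag{10}$$
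Let $J=[\lambda_\times,\lambda_e)$ be the set of loads $\lambda\ge\lambda_\times$ at which SM2 is stable and $y>1$. By (10), there are two possibilities.

- If $f_2\ge\theta$, then $y\ge R$ and $\lambda_e=1/f_2$. We have $G=\infty$ on $[\lambda_e,\lambda_{\max})$, which is empty if $f_2=\theta$.
- If $f_2<\theta$, then $y$ decreases from $R$ to $0$ on $\Lambda$. We have $\lambda_e<\lambda_{\max}$ and $G=0$ on $[\lambda_e,\lambda_{\max})$.

On $J$, both $G$ and the maximizer of $\Phi$ are smooth in $\lambda$, by their explicit formulas.

**Lemma 2 (Bounds on the Best Competitor).** *Let $\lambda\in J$ and $\omega=u_2\,\ell(y)/(u_1b)$. The assignment that maximizes $\Phi$, with $i=2$, has $s>1$ and $p/q\le\omega$. Moreover, $u_2\le\omega$ and*
$$G\le\frac{Kf_2^2m^2}{16\,g_2^2\,\omega}\le\frac1{16\,\omega}\Big(\frac{y-1/y}{R-1/R}\Big)^2. \tag{11}$$

**Lemma 3 (Upward Crossing).** *If $f_2\ge\theta$, then $G'(\lambda)>0$ at every $\lambda\in J$ with $G(\lambda)\ge1$, and $G>1$ near the right end of $J$.*

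**Lemma 4 (Unimodality).** *Suppose that $f_2<\theta$ and $G(\lambda_0)\ge1$ for some $\lambda_0\in J$. Then on $[\lambda_0,\lambda_e)$, $G$ is either strictly decreasing, or strictly increasing and then strictly decreasing.*

*Proof of Theorem 3.* By Proposition 1 and Theorem 1, $\lambda_b\le\lambda_\times$, and a load $\lambda\le\lambda_\times$ in $\Lambda$ belongs to $\mathcal M$ exactly when $\lambda>\lambda_b$. If $\lambda_\times=\infty$, then $f_2>\theta$ and $\mathcal M=(\lambda_b,\lambda_{\max})$, as in (a).

Now let $\lambda_\times$ be finite. By Theorem 2, $\lambda_b<\lambda_\times$ if $G(\lambda_\times)>1$, and $\lambda_b=\lambda_\times$ otherwise. Above $\lambda_\times$, SM2 alone is optimal exactly where $G\le1$.

Suppose $f_2\ge\theta$. By Lemma 3 there is a first load $\lambda_0\in J$ with $G\ge1$, and $G>1$ on $(\lambda_0,\lambda_{\max})$. If $G(\lambda_\times)\ge1$, then $\lambda_0=\lambda_\times$ and $\mathcal M=(\lambda_b,\lambda_{\max})$, which is (a). Otherwise $\lambda_b=\lambda_\times<\lambda_0$ and $\mathcal M=(\lambda_0,\lambda_{\max})$, which is (b).

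Suppose $f_2<\theta$. If $G\le1$ on $J$, then $\lambda_b=\lambda_\times$ and $\mathcal M$ is empty, which is (c). Otherwise let $\lambda_0$ be the first load in $J$ with $G\ge1$. By (7), $G\to0$ as $\lambda\uparrow\lambda_e$. Lemma 4 therefore gives $\lambda_+\in(\lambda_0,\lambda_e)$ such that $G>1$ on $(\lambda_0,\lambda_+)$ and $G<1$ above $\lambda_+$. If $G(\lambda_\times)\ge1$, then $\mathcal M=(\lambda_b,\lambda_+)$, which is (d). Otherwise $\lambda_b=\lambda_\times<\lambda_0$ and $\mathcal M=(\lambda_0,\lambda_+)$, which is (e). ∎

### B. Uniqueness and Jumps

**Theorem 4.** *Under (1), the optimal assignment $p^*(\lambda)$ is unique at all but at most three loads in $\Lambda$. It is unique and real-analytic on $\mathcal M$, and it is discontinuous at every change of phase.*

*Proof.* We first show that at most one mixed assignment is optimal. In terms of $\zeta=\sqrt{q/p}$, the delay (2) is
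$$H(\zeta)=\frac{(\sqrt{f_1}+\zeta\sqrt{f_2})^2}{u_1+u_2\zeta^2}+\frac{(\sqrt{g_1}+\zeta\sqrt{g_2})^2}{v_1+v_2\zeta^2}.$$
Let $T^*$ be the optimal delay. Then
$$P(\zeta)=(H(\zeta)-T^*)(u_1+u_2\zeta^2)(v_1+v_2\zeta^2)$$
is a polynomial of degree at most four.

Suppose $\zeta_1>0$ is optimal. Then $P(\zeta_1)=0$ and $P\ge0$ near $\zeta_1$. Replacing $\zeta_1$ by $-\zeta_1$ preserves both denominators and strictly lowers $H$, because $b>0$. So $P(-\zeta_1)<0$, and $\zeta_1$ is a root of even multiplicity of a nonzero polynomial.

If there were a second optimal $\zeta_2>0$, or if $\zeta_1$ had multiplicity four (take $\zeta_2=\zeta_1$), then $P$ would be a positive multiple of $(\zeta-\zeta_1)^2(\zeta-\zeta_2)^2$. This contradicts $P(-\zeta_1)<0$. Hence the mixed optimum is unique and $H''(\zeta_1)>0$. On $\mathcal M$, uniqueness makes $p^*$ continuous, and the implicit function theorem applied to $H'=0$ makes it analytic.

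Outside $\mathcal M$, a tie at a load $\lambda\le\lambda_\times$ requires $\lambda=\lambda_b$ by Theorem 1. A tie at a load $\lambda>\lambda_\times$ requires $G(\lambda)=1$, which has at most two such solutions by Lemmas 3 and 4.

A change from SM1 to SM2 is clearly a jump. At any other change, one adjacent phase uses a single mode $i$, and that mode is optimal and hence stable at the boundary. In (4), the first term is at least $2b$. The second is $O(\sqrt n)$ as $n\to0$, uniformly over nearby loads. So mixed assignments with small $n$ are not optimal near the boundary, and $p^*$ jumps there. ∎

### C. System Design Considerations

When the cloud limits both modes, mixing can help only if the two service rates of SM2 are within one percent of each other.

**Proposition 2 (No Mixing).** *Assume (1) and $\mu_{c2}\le\frac{107}{108}\mu_{l2}$. Then no mixed assignment is optimal at any load in $\Lambda$. We have $p^*=1$ below the load (5) and $p^*=0$ above it.*

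*Proof.* Let $d=1-Kf_2/g_2$. The hypothesis says $d\ge1/108$, so $f_2<\theta$. For $\lambda\in J$, put $w=Rf_2y/g_2$. Since $g_2u_2-f_2v_2=g_2-Kf_2$, we have $1-w=d/u_2$. Using (11), $m<y$ and $\omega\ge u_2$, we get
$$G<\frac{w^2}{16u_2}=\frac{w^2(1-w)}{16d}\le\frac1{108\,d}\le1 .$$
Thus $G<1$ on $[\lambda_\times,\lambda_{\max})$, and Theorems 1 and 2 give the claim. ∎

Nearly balanced designs behave differently.

**Proposition 3 (All Five Cases Occur).** *Each case of Theorem 3 occurs. In particular, for every $K\in(1,33]$ and $f_1\in[0,\theta)$, case (e) holds for all $f_2<\theta$ sufficiently close to $\theta$.*

*Proof.* Case (a) holds whenever $Kf_2\ge g_1$, and Proposition 2 gives case (c).

For the other cases, first take $f_2=\theta$. Then $y=R$ and $\lambda_\times=(K-1)/(1-2f_1)$. At that load $S=2(K+1)\Delta/(1-2f_1)$. Since $(K+1)b^2=Kg_1$, formula (7) gives
$$G(\lambda_\times)=\frac{(K-1)^2(1-2f_1)^2}{32(K+1)(b+a)(b+Ka)}\le\frac{(K-1)^2}{32K},$$
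with equality when $f_1=0$. Also, by Lemma 3, some mixed assignment strictly beats both exclusive ones at some load. This remains true when $f_2$ is perturbed slightly.

If $K\le33$, then $G(\lambda_\times)<1$. By continuity we obtain (b) for $f_2$ equal to or slightly above $\theta$, and (e) for $f_2$ slightly below $\theta$. If $K\ge34$ and $f_1$ is small, then $G(\lambda_\times)>1$, and $f_2$ slightly below $\theta$ gives (d). ∎

### D. More Than Two Modes

Now let the same two servers offer $N\ge2$ modes with local fractions $0\le f_1<\dots<f_N<1$ and cloud fractions $g_k=1-f_k$. Mode $k$ is used with probability $p_k$, and $f=\sum_kp_kf_k$.

If mode $k$ receives spare local capacity $c_k$, where $\sum_kc_k=u(f)$, the mean local delay is $\sum_kp_kf_k/c_k$, with idle queues omitted. Minimizing by the Cauchy–Schwarz inequality, and doing the same at the cloud, gives the square-root formula
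$$T=\frac{\big(\sum_k\sqrt{p_kf_k}\big)^2}{u(f)}+\frac{\big(\sum_k\sqrt{p_kg_k}\big)^2}{v(f)}. \tag{12}$$

**Theorem 5.** *Suppose $K>1$ and $f_1<\theta$. Over the stabilizable loads of this $N$-mode system:*

1. *There is $\lambda_b\in[\lambda_{\rm low},K/g_1)$ such that mode 1 alone is optimal exactly for $\lambda\le\lambda_b$, and uniquely so for $\lambda<\lambda_b$.*
2. *If mode $k$ alone is optimal at some load, no mode $j<k$ alone is optimal at a higher load.*
3. *Every optimal assignment uses at most two modes.*

*Proof.* The numerators in (12) exceed $f$ and $1-f$ by nonnegative amounts that do not depend on $\lambda$. Identity (6) holds with these amounts in place of $2a\sqrt{pq}$ and $2b\sqrt{pq}$. The proof of Theorem 1 then gives part 1.

For part 2, a mode $j$ that is unstable at the given load stays unstable. If it is stable, (3) gives $s_js_k\le1$. By Lemma 1, mode $k$ is then strictly better at every higher load at which mode $j$ is stable.

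Part 3 is a concavity argument of the kind used for capacity and flow assignment [6]; a similar load-preserving perturbation appears in [4]. If three or more modes are used, choose $\delta\ne0$, supported on them, with $\sum\delta_k=\sum\delta_kf_k=0$. Along $p+\tau\delta$ the denominators in (12) are constant. So $T$ is a constant plus a positive combination of the terms $\sqrt{p_jp_k}$ over pairs of used modes. Each term is concave in $\tau$, and strictly so unless $\delta_j/p_j=\delta_k/p_k$. These ratios cannot all agree, since $\sum\delta_k=0$. Hence $p$ is not a minimizer. ∎

## VI. Performance Evaluation

We evaluate the formulas on three systems, the first two taken from [1]. The rounded values are illustrations and are not used in any proof.

*System A* has $K=4$, $f_1=0.1$ and $f_2=0.3$. The bounds of [1] place the breakaway between $2.86$ and $4.44$. Since $Kf_2\ge g_1$, the system is in case (a). Formula (7) gives $G(4.19)\approx0.90$ and $G(4.20)\approx1.003$. So $\lambda_b\approx4.20$, and by (9) the optimal assignment jumps there from $1$ to about $0.65$.

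*System B* has $K=4$, $f_1=0.05$ and $f_2=0.15$. The theorems of [1] leave the loads between $2.35$ and $3.64$ undetermined. Here $\mu_{c2}/\mu_{l2}=12/17$, so Proposition 2 applies. The system never mixes, and it moves all jobs from SM1 to SM2 at $\lambda_\times\approx2.889$.

*A system that returns to SM2* has $K=24$, $f_1=0$ and $f_2=0.0399$. It switches from SM1 to SM2 at $\lambda_\times\approx22.97$, where $G\approx0.62$. At $\lambda=24.8$, SM1 is unstable, SM2 alone has delay $8.87$, and $p=0.008$ has delay $8.40$. SM2 alone is optimal again on an interval that includes all loads from $\lambda_e\approx24.981$ to $\lambda_{\max}\approx24.997$.

## VII. Conclusion

Under (1), the delay-optimal static assignment leaves the cloud-heavy mode exactly once and requires both modes on at most one interval of loads. A closed-form index locates the transitions and selects among five possible phase sequences. Every transition is a jump, because partitioning a server for a small fraction of the jobs costs on the order of the square root of that fraction.

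## Appendix: Proofs Supporting Theorem 3

Throughout, $Kf_2<g_1$, $\lambda\in J$, $i=2$, $\sigma=y$ and $m=y-1/y$.

### A. Proof of Lemma 2

Since $\Omega\le0$, we have $s_1\le1/y$, where $s_1$ may be negative. Hence
$$\lambda S\Delta=u_1v_2-u_2v_1=Ru_1u_2(y-s_1)\ge Ru_1u_2m .$$
We also have $\ell(1/y)\ge b$, $x_*\ge1$ and $x_*/(1+x_*)^3\le1/8$. Substituting into (9) and (7) gives
$$\frac pq\le\omega,\qquad G\le\frac{K\Delta^2m^2}{16u_1u_2\,\ell(y)\,b}=\frac{K\Delta^2m^2}{16u_1^2b^2\omega}.$$
Now $\Delta=f_2u_1-f_1u_2\le f_2u_1$ and $b\ge g_2$, which gives the first inequality in (11). The second follows from $(K-1)f_2<g_1-f_2\le g_2$. The bound $u_2\le\omega$ holds because $u_1\le1$ and $\ell(y)\ge b$.

Finally, $Kf_2<g_1$ implies $f_1<g_2$. Therefore $Kf_1f_2<g_1g_2$, that is, $aR<b$. It follows that $y\,\ell(1/y)-\ell(y)=(y-1)(b-aR)>0$. The maximizer thus has $z=x_*\ell(1/y)/\ell(y)>1/y$. Since $s$ increases with $z$ and equals $1$ at $z=1/y$, we get $s>1$. ∎

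### B. Derivatives of $\Phi$

We have $u-u_2=p\lambda\Delta$ and $u/u_2=(1+Ry)/(1+Rs)$. With (8) and (10), these express $\Phi$ in terms of $t$ and $s$:
$$p=\frac{R(y-s)}{\Delta\,t\,(1+Rs)},\qquad \Phi=\frac{K\Delta^2}4\cdot\frac pq\cdot\Big(\frac{(1+f_2t)(s-1/y)}{\ell(s)}\Big)^2. \tag{13}$$
Define
$$r=1-u_2,\quad B=\frac1{sy-1},\quad C=\frac s{y-s},\quad D=\frac{aRs}{\ell(s)},\quad E=\frac{Rs}{1+Rs}.$$
Then $B,C>0$, $0\le D<1$ and $0<r,E<1$.

Since $d\log(p/q)=(d\log p)/q$, the condition $\partial_s\Phi=0$ at the maximizer reads
$$C+E=2q(1+B-D). \tag{14}$$
As $\partial_s\Phi$ vanishes there, we may differentiate $G$ with $s$ held fixed. Using $t\,dy/dt=y-R$, we obtain
$$q\,t\,\frac{d\log G}{dt}=\frac{y-R}{y-s}-1+2q\Big(r+\frac{y-R}{y}B\Big). \tag{15}$$

### C. Proof of Lemma 3

Here $y\ge R$. Put $c=(R-1)/(y-1)\in(0,1]$. Since $s>1$, the first two terms of (15) sum to at least $-c$. It suffices to show that the last term exceeds $c$ whenever $G\ge1$.

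*Case $c\le1/3$.* We have $R/y=Ku_2/v_2\ge u_2$, so $r\ge(y-R)/y$. By (14) and $s>1$, the last term of (15) is at least
$$2q(1+B)\frac{y-R}y\ge(C+E)\frac{y-R}y>\Big(\frac1{y-1}+\frac12\Big)\frac{y-R}{y}>\frac{1-c}2\ge c .$$

*Case $c>1/3$.* Since $y\ge R$, we have $(y-1/y)/(R-1/R)\le1/c$. So $G\ge1$ and (11) give $\omega\le1/(16c^2)<1$. By Lemma 2, the last term of (15) is at least
$$2qr\ge\frac{2(1-\omega)}{1+\omega}.$$
If $c\le1/2$, then $\omega<9/16$, and this exceeds $14/25>c$. If $c>1/2$, then $\omega<1/4$, and it exceeds $6/5>c$.

It remains to consider the right end of $J$. If $f_2>\theta$, then $\lambda_e<\lambda_{\max}$. As $\lambda\uparrow\lambda_e$, $T_2\to\infty$ while the optimal delay stays bounded, so eventually $G>1$. If $f_2=\theta$, then $y=R$ and $t\to\infty$. Taking $s=1$ in (13) shows that $G$ is at least a positive constant times $t$. ∎

### D. Proof of Lemma 4

Here $y<R$, so $G(\lambda_0)\ge1$ and (11) give $\omega\le1/16$ at $\lambda_0$. Both $y$ and $u_2/u_1=1-\lambda\Delta/u_1$ decrease with $\lambda$, and therefore so does $\omega$. By Lemma 2, throughout $[\lambda_0,\lambda_e)$ the maximizer satisfies
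$$p/q\le1/16,\qquad q\ge16/17,\qquad r\ge15/16. \tag{16}$$
We show that every critical point of $G$ in $(\lambda_0,\lambda_e)$ is a strict local maximum. There is then at most one such point, and since $G\to0$ at $\lambda_e$, the lemma follows.

Regard $F=\log\Phi$ as a function of $(\log y,\log s)$. A critical point of $G$, together with its maximizing $s$, is a critical point of $F$. It suffices to prove that the Hessian of $F$ is negative definite there.

*Step 1: the Hessian.* By (10), $t$ is proportional to $R-y$. So (13) gives $F=X-\log(1-e^X)+2Y+\text{const}$, where
$$X=\log p=\log(y-s)-\log(R-y)-\log(1+Rs)+\text{const},$$
$$Y=\log(1+f_2t)+\log(s-1/y)-\log\ell(s).$$
Let $A=y/(R-y)$. The function $1+f_2t$ is affine in $y$, and its logarithm has derivative $-rA$ with respect to $\log y$. Differentiating along a direction $(h,k)\ne0$ in the $(\log y,\log s)$ plane gives
$$\begin{aligned}
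X'&=(1+A)h+C(h-k)-Ek,\\
Y'&=-rAh+B(h+k)+(1-D)k,\\
X''&=A(1+A)h^2-C(1+C)(h-k)^2-E(1-E)k^2,\\
Y''&=-rA(1+rA)h^2-B(1+B)(h+k)^2-D(1-D)k^2 .
\end{aligned}$$
Hence $qF'=X'+2qY'$ and
$$qF''=-(Lh^2+Q)+\frac pq(X')^2, \tag{17}$$
where
$$\begin{aligned}
L&=2qrA(1+rA)-A(1+A),\\
Q&=C(1+C)(k-h)^2+2qB(1+B)(k+h)^2+Wk^2,\\
W&=E(1-E)+2qD(1-D).
\end{aligned}$$

*Step 2: a lower bound on $L$.* The equation $F'=0$ in the direction $(1,0)$ reads $(2qr-1)A=1+C+2qB$, so $A>1$. Then $(2+A)^2\le\frac92A(1+A)$, and (16) gives
$$L\ge(2qr^2-1)A(1+A)\ge\frac{89}{136}A(1+A)\ge\frac{(2+A)^2}7. \tag{18}$$
In particular, $Lh^2+Q>0$.

*Step 3: a bound on $E|k|$.* Let $\Sigma=C+2qB+W$. By (14),
$$2qD(1-D)=D(C+E-2qB)\ge DE-2qB .$$
Equation (14) also gives $D\ge1-(C+E)/(2q)$. Since $E<2q$, this implies $DE\ge E-C-E^2/(2q)$. Therefore
$$\Sigma\ge C+DE\ge E-\frac{E^2}{2q}\ge\frac{15}{32}E^2 .$$
Now use the identity
$$\Sigma k=C(k-h)+2qB(k+h)+Wk+(C-2qB)h .$$
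By the Cauchy–Schwarz inequality, the first three terms sum to at most $\sqrt{\Sigma Q}$ in absolute value. The last is at most $\Sigma|h|$ in absolute value. So $|k|\le|h|+\sqrt{Q/\Sigma}$, and
$$E|k|\le|h|+\tfrac32\sqrt Q. \tag{19}$$

*Step 4: conclusion.* Since $C|h-k|\le\sqrt Q$, (19) gives $|X'|\le(2+A)|h|+\frac52\sqrt Q$. By (18) and the Cauchy–Schwarz inequality,
$$(X')^2\le\Big(7+\frac{25}4\Big)(Lh^2+Q).$$
Substituting this and $p/q\le1/16$ into (17) yields
$$qF''\le-\frac{11}{64}(Lh^2+Q)<0 .$$
The Hessian is negative definite, as required. ∎
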